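# Wavelet least-squares methods for non-elliptic ill-posed problems

Claude

*Autonomous unpublished manuscript*

**Abstract** — The wavelet least-squares method is known to be of optimal order when the smoothing order and the smoothing potential of the operator agree. We decide what happens when they differ, for convolution operators on $\mathbf R^n$ whose symbol is comparable in modulus to a negative power of a polynomial with positive infimum. This class contains all $L^2$-bounded inverses of scalar differential operators with constant coefficients. For tensor products of Daubechies wavelets, the method converges for all solutions if and only if certain limit sets of the polynomial, among them its characteristic cone, are unions of column spaces of totally unimodular matrices. For a one-sided exponential blur in the plane, this leaves only the horizontal, vertical and diagonal directions. We also prove a criterion for more general compactly supported scaling functions, and we find the exact error for two families of operators for which the method fails.

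## 1. INTRODUCTION

Consider the equation
$$Af=g,\qquad \widehat{Af}=\hat k\,\hat f, \tag{1.1}$$
in $L^2(\mathbf R^n)$, with data $g^\varepsilon$ satisfying $\|g-g^\varepsilon\|\le\varepsilon$. The wavelet least-squares method takes the wavelet space $X_h$ of step width $h$ and computes the minimizer $f_h$ of $\|Au-g^\varepsilon\|$ over $u\in X_h$. We write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and suppose that
$$c\langle\omega\rangle^{-\beta}\le|\hat k(\omega)|\le C\langle\omega\rangle^{-\alpha},\qquad 0\le\alpha\le\beta. \tag{1.2}$$

Dicken and Maaß [6, Remark 3.1] call $\alpha$ the *smoothing order* and $\beta$ the *smoothing potential*, and they regard the potential as the decisive quantity. Indeed, a frequency cutoff recovers $f\in H^\nu$ with error $O(\varepsilon^{\nu/(\nu+\beta)})$, whatever $\alpha$ is. Their optimality proof for least squares [6, Theorem 3.2], however, uses both bounds with the same exponent. The exponents differ for directional blurs and for bounded inverses of non-elliptic differential operators. We therefore ask: *for which operators with $\alpha<\beta$ does the wavelet least-squares method still attain the order given by the potential?*

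The answer is arithmetic. Suppose that $|\hat k|$ is comparable to a negative power of a polynomial $Q$ with $\inf Q>0$. We attach to $Q$ a family of algebraic sets, its *valleys*, which includes the characteristic cone. For tensor products of Daubechies wavelets, convergence for all $f$ and optimality with the step width of [6] are both equivalent to one condition: every valley is a union of column spaces of totally unimodular matrices. The condition does not depend on the number of vanishing moments. For example, for the blur
$$Af(z)=\int_0^\infty \mathrm e^{-t}f(z-t\theta)\,\mathrm dt,\qquad \theta\in\mathbf R^n\setminus\{0\}, \tag{1.3}$$
the method converges for all $f$ exactly when the nonzero components of $\theta$ have equal modulus.

The cause of divergence is aliasing. A function in $X_h$ may have a weak harmonic which passes through $A$, while its strong harmonics are damped. Least squares then fits the data with the weak harmonic and amplifies the strong ones.

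Least-squares projection is known to diverge for suitably constructed operators or subspaces; see Seidman [11] and Spies and Temperini [12]. Sufficient conditions for convergence are due to Natterer [10] and to Vainikko and Hämarik [15]. The closest general results are the characterizations by angles between subspaces of Kindermann [9] and of Du and Du [7]. These leave the angles to be estimated, and the standard estimate by approximation and inverse inequalities requires $\alpha=\beta$; see the discussion of [9, Proposition 21]. Sensitivity to mesh alignment is also familiar from locking in anisotropic diffusion [1]. We know of no earlier classification of the convergent cases for the present class of operators.

Section 2 introduces the wavelet spaces and the subspaces that occur in the answer. Section 3 contains error estimates valid under (1.2). The classification is proved in Section 4. Section 5 applies it and gives exact rates, including those for the example of [6, Remark 3.1].

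## 2. WAVELETS AND SUBSPACES

We use $\hat f(\omega)=\int f(z)\mathrm e^{-2\pi\mathrm i\omega\cdot z}\,\mathrm dz$, and denote the norms of $L^2$ and $H^\nu$ by $\|\cdot\|$ and $\|\cdot\|_\nu$. The sign $\asymp$ denotes equality up to bounded factors. If $y-x\in\mathbf Z^n$, we write $y\equiv x$ and call $y$ an *alias* of $x$.

Throughout, $\varphi$ is a compactly supported scaling function on $\mathbf R^n$ with orthonormal integer translates. We put $a=|\hat\varphi|$ and assume that
$$\varphi\in H^r,\qquad 1-a(x)^2\le C|x|^{2N},\qquad\text{where } 0<r\le N. \tag{2.1}$$
For $h=2^{-M}$, $M\ge0$, let $X_h$ be the closed span of the functions $\varphi(\cdot/h-k)$, $k\in\mathbf Z^n$. Let $\Pi_h$ be the orthogonal projection onto $X_h$.

By the *Daubechies case* we mean that $\varphi$ is the $n$-fold tensor product of the scaling function of the Daubechies wavelet with $N\ge1$ vanishing moments [5]. This includes the Haar function. Then (2.1) holds for some $r>0$, and $a(x)=\prod_j a_1(x_j)$. The low-pass filter vanishes only at the half-integers, with order $N$. By the product formula for $\hat\varphi$, the zeros of $a_1$ are therefore exactly the nonzero integers, and each has order $N$.

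**Lemma 2.1.** *The function $a^2$ is real analytic, $a(0)=1$, and for every $x$*
$$\sum_{y\equiv x}a(y)^2=1,\qquad \sum_{y\equiv x}\langle y\rangle^{2r}a(y)^2\le C. \tag{2.2}$$

*Proof.* Analyticity follows from the compact support. Choose $\chi\in C_0^\infty$ with $\chi\varphi=\varphi$. Then $\hat\varphi=\hat\chi*\hat\varphi$, and the inequalities of Peetre and Cauchy–Schwarz give
$$\langle y\rangle^{2r}a(y)^2\le C\int\langle y-\xi\rangle^r|\hat\chi(y-\xi)|\,\langle\xi\rangle^{2r}a(\xi)^2\,\mathrm d\xi .$$
Summation over $y\equiv x$ proves the second relation. Hence the first series converges locally uniformly. By orthonormality it equals $1$ almost everywhere, and thus everywhere. Now (2.1) gives $a(0)=1$. $\square$

We use the standard description of $X_h$ by fibres [3]. Put $f_x=(\hat f(y/h))_{y\equiv x}$ and $e_x=(\hat\varphi(y))_{y\equiv x}$. Then
$$\|f\|^2=h^{-n}\int_{[0,1]^n}\|f_x\|_{\ell^2}^2\,\mathrm dx,$$
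and $f\in X_h$ if and only if $f_x$ is a multiple of the unit vector $e_x$ for almost every $x$.

If $\hat f$ is supported in $h^{-1}[-\frac12,\frac12]^n$, it follows that $\|f-\Pi_hf\|^2=\int(1-a(h\omega)^2)|\hat f(\omega)|^2\,\mathrm d\omega$. Splitting a general $\hat f$ at this cube, we obtain
$$\|f-\Pi_hf\|\le Ch^\nu\|f\|_\nu,\qquad 0\le\nu\le N. \tag{2.3}$$

**Definition 2.1.** A linear subspace $F\subset\mathbf R^n$ is *rational* if it is spanned by integer vectors. It is *admissible* for $\varphi$ if it is rational and, for every $x\in F$, there is an $l\in F\cap\mathbf Z^n$ with $a(x-l)>0$.

**Definition 2.2.** A matrix is *totally unimodular* if all its minors are $0$ or $\pm1$. The column space of such a matrix is called a *regular* subspace.

There are finitely many regular subspaces of $\mathbf R^n$. In the plane they are $\{0\}$, the two axes, the two diagonals and $\mathbf R^2$. Call $S\subset\{1,\dots,n\}$ a *base* of $F$ if $x\mapsto x_S=(x_j)_{j\in S}$ maps $F$ bijectively onto $\mathbf R^S$.

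The next lemma is essentially known. Its first equivalence goes back to Tutte [13], and the second is a form of the unimodularity criterion for box splines [4].

**Lemma 2.2.** *In the Daubechies case the following are equivalent:*

1. *$F$ is regular.*
2. *For every base $S$, each $x\in F$ with $x_S\in\mathbf Z^S$ lies in $\mathbf Z^n$.*
3. *$F$ is admissible.*

*Proof.* Let the columns of $B$ be a basis of $F$, and let $B_S$ consist of the rows in $S$. For a base $S$ and $x\in F$ we have $x=BB_S^{-1}x_S$. Thus 1 implies 2.

Assume 2, and normalize $B$ by $B_{S_0}=I$ for one base $S_0$. Then $B$ is integral. So is $BB_S^{-1}$ for every base $S$, and this matrix contains $B_S^{-1}$. Hence all maximal minors of $B$ are $0$ or $\pm1$. As $B$ contains $I$, it is totally unimodular. This proves 1, and in particular $F$ is rational.

Still assuming 2, let $x\in F$ and let $J$ index its integer coordinates. Choose a maximal $S_1\subset J$ whose coordinate functionals are independent on $F$, and extend it to a base $S$. Let $l\in F$ agree with $x$ on $S_1$ and vanish on $S\setminus S_1$. Then $l\in\mathbf Z^n$. The coordinates of $x-l$ vanish on $J$ and are not integers elsewhere, so $a(x-l)>0$. This proves 3.

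Finally, assume 3, and let $x\in F$ be integral on a base $S$. Choose $l$ as in Definition 2.1. Since $a(x-l)>0$, we have $(x-l)_S=0$, and hence $x=l$. $\square$

## 3. PROJECTION METHODS

Assume (1.2), and put $\gamma=\beta-\alpha$, $w=|\hat k|^2$ and $w_h(x)=w(x/h)$. For $\nu\ge0$ define
$$m_h(x)=\sum_{y\equiv x}w_h(y)a(y)^2,\qquad
\Lambda_{h,\nu}=\operatorname*{ess\,sup}_x\frac1{m_h(x)}\Big(\sum_{y\equiv x}\langle y\rangle^{-2\nu}w_h(y)^2a(y)^2\Big)^{1/2}. \tag{3.1}$$
Both quantities change only by bounded factors if $w$ is replaced by a comparable function. If $w$ is continuous, then so are both series, and the essential supremum is a supremum.

By (2.2), the aliases in a fixed ball carry at least half of $\sum_{y\equiv x}a(y)^2$. Therefore
$$m_h(x)\ge ch^{2\beta}. \tag{3.2}$$
For $u\in X_h$ we have $\|Au\|^2=h^{-n}\int m_h(x)\|u_x\|^2\,\mathrm dx$. So $A$ is bounded below on $X_h$, and the least-squares solution $f_h=T_hg^\varepsilon$ exists and is unique. With exact data it equals $P_hf$, where $P_h=T_hA$ is a projection onto $X_h$. The worst-case error is
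$$E_{h,\nu}(\varepsilon)=\sup\big\{\|f-T_hg^\varepsilon\| \;\big|\; \|f\|_\nu\le1,\ \|Af-g^\varepsilon\|\le\varepsilon\big\}.$$

The formula for $\|P_h\|$ below is the familiar one for oblique projections between shift-invariant spaces; compare Unser and Aldroubi [14].

**Lemma 3.1.** *We have $\|P_h\|=\Lambda_{h,0}$ and $\|T_h\|=\operatorname{ess\,sup}m_h^{-1/2}$. Moreover,*
$$\max\big\{h^\nu(\Lambda_{h,\nu}-1),\ \varepsilon\|T_h\|\big\}\le E_{h,\nu}(\varepsilon)\le Ch^\nu\Lambda_{h,0}+\varepsilon\|T_h\|, \tag{3.3}$$
*where the upper bound requires $\nu\le N$.*

*Proof.* Since $\|T_h\|=\sup_{u\in X_h}\|u\|/\|Au\|$, its value follows from the expression for $\|Au\|^2$. Minimizing $\|A(f-u)\|$ in each fibre gives
$$(P_hf)_x=\frac{e_x}{m_h(x)}\sum_{y\equiv x}w_h(y)\hat f(y/h)\overline{\hat\varphi(y)} .$$
Thus $\Lambda_{h,\nu}$ is the best constant in $\|P_hf\|\le\Lambda\|f\|_{\nu,h}$, where $\|f\|_{\nu,h}=\|\langle h\omega\rangle^\nu\hat f\|$. As $h\langle\omega\rangle\le\langle h\omega\rangle$, we have
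$$\|P_hf\|\le\|f\|+E_{h,\nu}(0)\|f\|_\nu\le\big(1+h^{-\nu}E_{h,\nu}(0)\big)\|f\|_{\nu,h}.$$
This proves the first lower bound. The second follows by taking $f=0$. The upper bound follows from (2.3) and $f-P_hf=(I-P_h)(f-\Pi_hf)$. $\square$

**Lemma 3.2.** *We have $\|P_h\|\le Ch^{-\gamma}$ and $\|T_h\|\le Ch^{-\beta}$.*

*Proof.* The second bound is (3.2). Choose $0<\delta<1/2$ with $a(y)\ge1/2$ for $|y|\le\delta$. At most one alias of $x$ lies in this ball, and it satisfies $w_h(y)a(y)\le2m_h(x)$. All other aliases satisfy $w_h(y)\le Ch^{2\alpha}$. Hence
$$\sum_{y\equiv x}w_h(y)^2a(y)^2\le4m_h(x)^2+Ch^{2\alpha}m_h(x),$$
and (3.2) completes the proof. $\square$

Thus at most $\gamma$ derivatives of $f$ are lost. We now determine when there is no loss.

## 4. THE CONVERGENCE CRITERION

In this section $Q$ is a real polynomial of degree $d$ with $\inf_{\mathbf R^n}Q>0$, and
$$w(\omega)\asymp\langle\omega\rangle^{-2\sigma}Q(\omega)^{-s},\qquad\sigma\ge0,\quad s>0. \tag{4.1}$$
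The smoothing potential is $\beta=\sigma+sd/2$. For the bounded inverse of a differential operator with symbol $p$ we take $Q=|p|^2$, $s=1$ and $\sigma=0$. Measuring the data error and the residual in $H^{-t}$, $t\ge0$, merely replaces $\sigma$ by $\sigma+t$.

**Definition 4.1.** A set $V\subset\mathbf R^n$ is a *valley* of $Q$ if there are numbers $R_j\to\infty$ and $t_j>0$, and vectors $\eta_j=o(R_j)$, such that
$$q_j(v)=Q(\eta_j+R_jv)/t_j \tag{4.2}$$
is bounded for each $v\in V$ and tends to infinity for each $v\notin V$.

The choice $\eta_j=0$, $t_j=R_j^{d-1}$ gives the *characteristic cone*, the real zero set of the leading homogeneous part of $Q$. Other valleys depend on the lower order terms. The construction resembles Hörmander's localizations at infinity [8, Section 10.2], with dilations in addition to translations.

**Lemma 4.1.** *Every sequence (4.2) has a subsequence which defines a valley. Every valley $V$ is a real algebraic set, and its polynomials $q_j$ are uniformly bounded on bounded subsets of $V$.*

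*Proof.* Consider the linear functionals $\ell$ on the polynomials of degree at most $d$ for which $\ell(q_j)$ is bounded. They form a vector space $\mathcal B$. Pass to a subsequence for which $\dim\mathcal B$ is maximal. Then $|\ell(q_j)|\to\infty$ for every $\ell\notin\mathcal B$, since otherwise a further subsequence would enlarge $\mathcal B$. This proves the first assertion.

For any valley, $v\in V$ means that evaluation at $v$ belongs to $\mathcal B$. Hence $V$ is the common zero set of the polynomials annihilated by $\mathcal B$. Since $\mathcal B$ has finite dimension, $|\ell(q_j)|\le C\|\ell\|$ on $\mathcal B$, which gives the last assertion. $\square$

We will often use that an algebraic set which does not contain a given affine subspace meets it in a null set of that subspace, and in a finite set if the subspace is a line. The next lemma produces subspaces from aliases.

**Lemma 4.2.** *Let $V\subset\mathbf R^n$ be algebraic and let $K\subset\{a>0\}$ be compact. Suppose that, whenever $v\in V\setminus\{0\}$, $\lambda>0$ and $a(\lambda v)>0$, there is an $l\in\mathbf Z^n$ with*
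$$\lambda v-l\in K,\qquad v-l/\lambda\in V. \tag{4.3}$$
*Then $V$ is a union of admissible subspaces.*

*Proof.* Let $v\in V\setminus\{0\}$. We first show that $\mathbf Rv\subset V$. By Lemma 2.1 the zeros of $\lambda\mapsto a(\lambda v)$ are isolated. For $\lambda\in[T,T+1]$ only finitely many $l$ can occur in (4.3), so one of them, say $l_T$, occurs for infinitely many $\lambda$. We have $|l_T-Tv|\le C$, and in particular $l_T\ne0$ for large $T$. Then $V$ contains infinitely many points of the line $v+\mathbf Rl_T$, and hence the whole line. Letting $T\to\infty$ in $v+t\,l_T/T\in V$ gives $(1+t)v\in V$ for every real $t$.

Thus $V$ is the union of the maximal linear subspaces contained in it. Let $F$ be one of them. Since $\{0\}$ is admissible, we may assume $F\ne\{0\}$.

If $l\in\mathbf Z^n\setminus F$, then $F-l\not\subset V$. Otherwise the first part would give $F+\mathbf Rl\subset V$, contrary to maximality. Hence $\{x\in F\mid x-l\in V\}$ is a null set of $F$. The zero set of $a$ in $F$ is also null. By (4.3) with $\lambda=1$, almost every $x\in F$ therefore lies in
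$$(K\cap F)+(F\cap\mathbf Z^n).$$
This set is closed, so it equals $F$. As $K$ is bounded, $F\cap\mathbf Z^n$ spans $F$. As $a>0$ on $K$, the subspace $F$ is admissible. $\square$

The following theorem is our main result.

**Theorem 4.1.** *Let $\varphi$ be as in Section 2, let $A$ satisfy (4.1), and fix $0<\nu<r$. Then the following are equivalent.*

(a) *$P_hf\to f$ as $h\to0$ for every $f\in L^2(\mathbf R^n)$.*

(b) *$\liminf_{h\to0}\|P_h\|<\infty$.*

(c) *If $h$ is chosen by $h\le\varepsilon^{1/(\nu+\beta)}<2h$, then $E_{h,\nu}(\varepsilon)=O(\varepsilon^{\nu/(\nu+\beta)})$ as $\varepsilon\to0$.*

(d) *Every valley of $Q$ is a union of admissible subspaces.*

*If these conditions hold, then (c) holds for all $0<\nu\le N$.*

*Proof.* By the uniform boundedness principle, (a) implies (b). By Lemma 3.1, each of (b) and (c) implies that, for some constant $\Lambda$,
$$\Lambda_{h,\nu}\le\Lambda\quad\text{along a sequence }h\to0. \tag{4.4}$$
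For (c), take $\varepsilon=h^{\nu+\beta}$ in (3.3). Conversely, suppose that
$$w_h(x)\le Cm_h(x)\quad\text{for all }h\text{ and }x. \tag{4.5}$$
Then (3.1) shows that $\|P_h\|$ is bounded. This gives (a) by (2.3) and density, and it gives (c) for all $0<\nu\le N$ by Lemmas 3.1 and 3.2.

It remains to show that (4.4) implies (d), and that (d) implies (4.5). For this we may assume equality in (4.1).

*Step 1: an alias in a fixed compact set.* Assume (4.4). There is a finite union $K$ of closed balls in $\{a>0\}$ such that
$$\sum_{y\equiv x,\ y\notin K}\langle y\rangle^{2\nu}a(y)^2\le(2\Lambda)^{-2}\quad\text{for all }x.$$
Indeed, by (2.2) the terms with $|y|>L$ contribute at most $C\langle L\rangle^{2(\nu-r)}$. Those with $|y|\le L$ and $a(y)<\delta$ contribute at most $(2L+1)^n\langle L\rangle^{2\nu}\delta^2$. Choose first $L$, then $\delta$, and cover the compact set $\{|y|\le L,\ a(y)\ge\delta\}$.

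Let $h$ belong to the sequence in (4.4). By the Cauchy–Schwarz inequality, the aliases outside $K$ contribute at most half of $m_h(x)$. Hence every $x$ has an alias $y\in K$ with
$$w_h(y)\ge\frac{m_h(x)}2\ge\frac{a(x)}{2\Lambda\langle x\rangle^\nu}\,w_h(x).$$
Let $B$ be a closed ball in $\{a>0\}\setminus\mathbf Z^n$. For $x\in B$ and $y\equiv x$ we have $\langle x/h\rangle\le C\langle y/h\rangle$, with $C$ depending on $B$. So there is a constant $C_B$ such that
$$\forall x\in B\quad\exists\, l\in\mathbf Z^n:\qquad x-l\in K,\qquad Q\Big(\frac{x-l}h\Big)\le C_B\,Q\Big(\frac xh\Big). \tag{4.6}$$

*Step 2: passage to all real step widths.* Only finitely many $l$ can occur in (4.6). For fixed $B$, $K$ and $C_B$, the statement is therefore built from finitely many polynomial inequalities and quantifiers over real variables. By the Tarski–Seidenberg theorem [2, Chapter 2], the set of real $h>0$ satisfying such a statement is a finite union of points and intervals. Our set accumulates at $0$. Hence (4.6) holds for all sufficiently small real $h>0$.

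*Step 3: necessity of (d).* Let $V$ be a valley given by (4.2). Take $v\in V\setminus\{0\}$ and $\lambda>0$ with $a(\lambda v)>0$. By Lemma 2.1, $a$ vanishes on $\mathbf Z^n\setminus\{0\}$, so we can choose a ball $B$ as above centred at $\lambda v$. Put
$$h_j=\lambda/R_j,\qquad x_j=h_j(\eta_j+R_jv).$$
Then $x_j\to\lambda v$, and (4.6) applies to $h_j$ and $x_j$ for large $j$. Along a subsequence it yields the same $l$, so that
$$\lambda v-l\in K,\qquad q_j(v-l/\lambda)\le C_B\,q_j(v)\le C.$$
Thus $v-l/\lambda\in V$, and Lemma 4.2 gives (d).

*Step 4: sufficiency of (d).* Assume (d), and suppose that $w_{h_j}(x_j)/m_{h_j}(x_j)\to\infty$. This quotient is at most $Ch_j^{-2\beta}$ and at most $a(x_j)^{-2}$. So $h_j\to0$, and we may assume $|x_j|\ge c>0$. Put $t_j=Q(x_j/h_j)$.

Consider all choices of a subsequence, an admissible subspace $F$ and aliases $y_j\equiv x_j$ such that, for some constant $C$,
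$$Q\big((y_j+z)/h_j\big)\le Ct_j\qquad\text{for all }j\text{ and all }z\in F\text{ with }|z|\le\langle y_j\rangle. \tag{4.7}$$
One choice is $F=\{0\}$, $y_j=x_j$. Fix a choice with $\dim F$ maximal.

Property (4.7) persists if we subtract from $y_j$ vectors of $F\cap\mathbf Z^n$ of length $O(\langle y_j\rangle)$. The reason is that the maximum modulus of a polynomial of degree at most $d$ on a ball in $F$ grows by at most a constant factor when the radius is multiplied by a constant.

Write $y_j=y_j'+y_j''$ with $y_j'\in F$ and $y_j''\perp F$. Since $F$ is rational, such subtractions make $y_j'$ bounded, and along a subsequence $y_j'\to y'$. Since $F$ is admissible, one more subtraction gives $a(y')>0$. There are now two cases.

Suppose that $y_j''\to0$ along a subsequence. Along it $y_j\to y'$, so eventually $a(y_j)\ge c$ and $|y_j|\le C|x_j|$. Together with (4.7) at $z=0$, this gives
$$m_{h_j}(x_j)\ge c\,w_{h_j}(y_j)\ge c'\,w_{h_j}(x_j),$$
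which is a contradiction.

Otherwise $|y_j''|\ge c$ for large $j$. As $y_j'$ is bounded, a subsequence of $y_j/\langle y_j\rangle$ converges to some $u\notin F$. Put
$$R_j=\langle y_j\rangle/h_j,\qquad \eta_j=y_j/h_j-R_ju=o(R_j).$$
By Lemma 4.1 a further subsequence defines a valley $V$, and
$$q_j(u+z)=Q\big((y_j+\langle y_j\rangle z)/h_j\big)/t_j .$$
By (4.7), $V$ contains a relatively open part of $u+F$, and hence all of $u+F$. By (d), this affine space is covered by countably many admissible subspaces contained in $V$. One of them, say $F'$, must contain it. Then $F'$ contains $F$ and $u$, so $\dim F'>\dim F$. But Lemma 4.1 bounds $q_j(u+z)$ uniformly for $z\in F'$, $|z|\le1$. Thus (4.7) holds for $F'$, contrary to maximality. This proves (4.5). $\square$

No relation between the regularity $r$ of the wavelet and the potential $\beta$ is needed. On the other hand, some operators defeat every choice of $\varphi$.

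**Corollary 4.1.** *Assume (4.1). If some valley, for instance the characteristic cone, is not a union of rational subspaces, then $\|P_h\|\to\infty$ for every $\varphi$ as in Section 2. In particular, for each such $\varphi$ there is an $f\in L^2$ whose reconstructions from exact data are unbounded.*

For tensor products the criterion can be stated without sequences.

**Theorem 4.2.** *Assume (4.1). In the Daubechies case, conditions (a)–(d) are equivalent to each of the following.*

(d′) *Every valley of $Q$ is a union of regular subspaces.*

(e) *For every $\delta>0$ there is a constant $C_\delta$ such that each $\omega\in\mathbf R^n$ has a regular subspace $F$ with $\operatorname{dist}(\omega,F)\le\delta|\omega|$ and*
$$Q(\omega+z)\le C_\delta\,Q(\omega)\qquad\text{for all }z\in F,\ |z|\le|\omega|.$$

*In particular, they do not depend on $N$, $s$ or $\sigma$. For $n=2$ they are also equivalent to:*

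(f) *For each of the eight vectors $e\in\{0,\pm1\}^2\setminus\{0\}$,*
$$|\omega|\,|e\cdot\nabla Q(\omega)|\le C\,Q(\omega)\qquad\text{whenever }\angle(\omega,e)\le\pi/6.$$

*Proof.* Conditions (d) and (d′) agree by Lemma 2.2.

Assume (d′), and suppose that (e) fails for some $\delta$. Choose points $\omega_j$ at which it fails with the constant $j$. Testing $F=\mathbf R^n$ shows that $R_j=|\omega_j|\to\infty$. Along a subsequence $\omega_j/R_j\to u$, and $\eta_j=\omega_j-R_ju$, $t_j=Q(\omega_j)$ define a valley containing $u$. This valley contains a regular subspace $F$ through $u$. By Lemma 4.1, $F$ meets the requirements of (e) at $\omega_j$ for large $j$, with a fixed constant. This is a contradiction.

Assume (e), and let $v\ne0$ lie in a valley $V$. Choose $\delta$ so that $\operatorname{dist}(v,F)>\delta|v|$ for each of the finitely many regular subspaces $F$ not containing $v$. Apply (e) at $\omega_j=\eta_j+R_jv$. Some $F$ occurs infinitely often, and it contains $v$. Then $v+z\in V$ for all $z\in F$ with $|z|<|v|$. Hence $F\subset V$, which proves (d′).

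Now let $n=2$, and assume (e) with $\delta=1/4<\sin(\pi/12)$. If $\omega\ne0$ and $\angle(\omega,e)\le\pi/6$, then $F$ is $\mathbf Re$ or $\mathbf R^2$. Markov's inequality for the polynomial $t\mapsto Q(\omega+te)$ gives (f).

Finally, assume (f). Let $v\ne0$ lie in a valley $V$, and let $\angle(v,e)<\pi/6$; at least one such $e$ exists. Integrating (f) shows that $\log q_j(v+te)-\log q_j(v)$ is bounded for small $t$. Hence $v+\mathbf Re\subset V$. If $v\in\mathbf Re$, this line is a regular subspace. If not, it crosses $e^\perp$ at a nonzero point. Near that point we repeat the argument with the appropriate vector $e'\perp e$. Then $V$ contains an open set, so $V=\mathbf R^2$. This proves (d′). $\square$

## 5. EXAMPLES

We begin with three inverse source problems, in which the first variable is time.

- **Heat equation.** For $A=(1+\partial_1-\partial_2^2)^{-1}$ we may take $Q=\omega_1^2+(1+\omega_2^2)^2$. The order is $1$ and the potential is $2$. Inequality (f) is immediate for $e=\pm(1,0)$, and $Q\asymp\langle\omega\rangle^4$ in the other six sectors. In the Daubechies case the method therefore converges, with order $\nu/(\nu+2)$ for $0<\nu\le N$.

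- **Schrödinger equation.** For $A=(1+\partial_1-\mathrm i\partial_2^2)^{-1}$ we have $Q=1+(2\pi\omega_1+4\pi^2\omega_2^2)^2$. The characteristic cone is the same as for the heat equation. However, $\eta_j=(0,\sqrt{R_j/(2\pi)})$ and $t_j=1$ give the valley $\{(-1,0)\}$. Hence $\|P_h\|\to\infty$ for every $\varphi$.

- **Wave equation.** For $A=((1+\partial_1)^2-\partial_2^2-\dots-\partial_n^2)^{-1}$ with $n\ge3$, the characteristic cone contains uncountably many lines and no plane. Again $\|P_h\|\to\infty$ for every $\varphi$.

For the rest of the section we consider the Daubechies case. The operator (1.3) equals $(1+\theta\cdot\nabla)^{-1}$.

**Proposition 5.1.** *Let $A=\prod_{i=1}^k(1+\theta_i\cdot\nabla)^{-1}$ with $\theta_i\in\mathbf R^n\setminus\{0\}$. The method converges for all $f\in L^2$ if and only if every intersection of some of the hyperplanes $\theta_i^\perp$ is regular. For $k=1$ this means that the nonzero components of $\theta_1$ have equal modulus.*

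*Proof.* Take $Q=\prod_i(1+(\theta_i\cdot\omega)^2)$. Put $I(v)=\{i\mid\theta_i\cdot v=0\}$ and $F(v)=\bigcap_{i\in I(v)}\theta_i^\perp$, the empty intersection being $\mathbf R^n$. If $v'\in F(v)$, each factor of $Q(\eta_j+R_jv')$ is at most a constant times the corresponding factor of $Q(\eta_j+R_jv)$. So a valley containing $v$ contains $F(v)$, and the condition is sufficient.

Conversely, assume (d′), and let $F$ be one of the intersections. Choose $v\in F$ with $F(v)=F$, lying in no regular subspace that does not contain $F$. The choice $\eta_j=0$, $t_j=Q(R_jv)$ gives the valley $\{v'\mid \#I(v')\ge\#I(v)\}$, which coincides with $F$ near $v$. A regular subspace through $v$ inside this valley must therefore equal $F$.

Finally, by Lemma 2.2 a hyperplane $\theta^\perp$ is regular exactly when all quotients of nonzero components of $\theta$ are integers. $\square$

Convergence is thus not preserved under composition. It holds for each of the directions $(1,1,1)$ and $(1,-1,0)$, but the two hyperplanes meet in $\mathbf R(1,1,-2)$, which is not regular.

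Next we measure the failure. Let $\{0\}\ne F\ne\mathbf R^n$ be a subspace, and let
$$w(\omega)\asymp\langle\omega\rangle^{-2\alpha}\big(1+\operatorname{dist}(\omega,F)^2\big)^{-\gamma},\qquad\alpha\ge0,\quad\gamma>0. \tag{5.1}$$
The order is $\alpha$ and the potential is $\beta=\alpha+\gamma$. The valleys of $1+\operatorname{dist}(\cdot,F)^2$ are $\emptyset$, $F$ and $\mathbf R^n$, so the method is optimal for regular $F$. For every other $F$, rational or not, the whole loss allowed by Lemma 3.2 occurs.

**Theorem 5.1.** *Assume (5.1) with $F$ not regular. Then, for small $h$ and $0\le\nu\le N$,*
$$\|P_h\|\asymp h^{-\gamma},\qquad E_{h,\nu}(\varepsilon)\asymp h^{\nu-\gamma}+\varepsilon h^{-\beta}.$$
*For $\gamma<\nu\le N$ the best choice of $h$ therefore gives exactly the order $(\nu-\gamma)/(\nu+\alpha)$, which is smaller than $\nu/(\nu+\beta)$. For $0\le\nu<\gamma$ there is an $f\in H^\nu$ with $\sup_h\|P_hf\|=\infty$.*

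*Proof.* We may assume equality in (5.1). By Lemma 2.2 and linearity, there are a base $S$, an index $i\in S$ and a point $x^0\in F\setminus\mathbf Z^n$ with $x^0_i=1$ and $x^0_j=0$ for $j\in S'=S\setminus\{i\}$. Put $J=\{j\mid x_j^0\in\mathbf Z\setminus\{0\}\}$, so that $i\in J$, and
$$\mathcal L=\{l\in\mathbf Z^n\mid l_{S'}=0,\ \ x_j^0+l_j=0\text{ for some }j\in J\}.$$

The vectors of $F$ which vanish on $S'$ are the multiples of $x^0$. Hence each subspace $\{y\mid y_{S'}=0,\ y_j=0\}$ with $j\in J$ meets $F$ only at $0$. The points $x^0+l$, $l\in\mathcal L$, lie in these subspaces and stay away from $0$. Their distance from $F$ is therefore bounded below. For $\xi$ in a small open neighbourhood $U$ of $x^0$, this gives
$$m_h(\xi)\le C\big(h^{2\beta}+h^{2\alpha}\mu(\xi)\big),\qquad\mu(\xi)=\sum_{l\notin\mathcal L}a(\xi+l)^2. \tag{5.2}$$
The function $\mu$ is continuous by (2.2).

Let $x=(1+t)x^0\in F$ with small $t>0$. The terms of $\mu(x)$ with $l_{S'}\ne0$ vanish, and the remaining sum factorizes. We obtain
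$$a(x)\asymp t^{N\#J},\qquad \mu(x)=\prod_{j\in J}\big(1-a_1(tx^0_j)^2\big)\le C\,a(x)^2. \tag{5.3}$$
Choose $t$ so that $a(x)=h^\gamma$. Then $m_h(x)\le Ch^{2\beta}$ and $w_h(x)\ge ch^{2\alpha}$. Hence $\|T_h\|\ge ch^{-\beta}$, and for every $\nu\ge0$
$$\Lambda_{h,\nu}\ge\frac{w_h(x)a(x)}{\langle x\rangle^\nu m_h(x)}\ge c_\nu h^{-\gamma}.$$
The estimates now follow from Lemmas 3.1 and 3.2. The last assertion follows from the lower bound in (3.3) and the uniform boundedness principle. $\square$

The divergence persists for finitely many unknowns on a bounded domain. Let $\Omega=(0,1)^n$, and let $X_h(\Omega)$ be spanned by those $\varphi(\cdot/h-k)$ which are supported in $\overline\Omega$. For the Haar function these are the pixel images. Let $P_h^\Omega f$ minimize $\|A(f-u)\|_{L^2(\mathbf R^n)}$ over $u\in X_h(\Omega)$.

**Proposition 5.2.** *Under the assumptions of Theorem 5.1, the norm of $P_h^\Omega$ on $L^2(\Omega)$ tends to infinity.*

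*Proof.* Fix $x=(1+t)x^0\in U$ with small $t>0$, and fix $\chi\in C_0^\infty(\Omega)$ with $\|\chi\|=1$. Put $f(z)=\chi(z)\mathrm e^{2\pi\mathrm i x\cdot z/h}$, $u=\Pi_hf$ and $G=A^*A$. For small $h$ we have $u\in X_h(\Omega)$, and the normal equations give
$$|\langle f\mid Gu\rangle|=|\langle P_h^\Omega f\mid\Pi_hGu\rangle|\le\|P_h^\Omega\|\,\|\Pi_hGu\|.$$
Restrict $\hat f$ to the cube of side $1/h$ centred at $x/h$. This changes $f$ by $O(h^p)$ in $L^2$ for every $p$, and leaves at most one nonzero entry in almost every fibre. Up to errors of this size, and with $\xi=x+h\zeta$, we therefore have
$$\langle f\mid Gu\rangle=\int|\hat\chi(\zeta)|^2w_h(\xi)a(\xi)^2\,\mathrm d\zeta,\qquad
\|\Pi_hGu\|^2=\int|\hat\chi(\zeta)|^2m_h(\xi)^2a(\xi)^2\,\mathrm d\zeta .$$
Since $x\in F$, we have $\operatorname{dist}(\xi/h,F)=\operatorname{dist}(\zeta,F)$. Fatou's lemma gives
$$\liminf_{h\to0}h^{-2\alpha}|\langle f\mid Gu\rangle|\ge c\,a(x)^2.$$
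In the second integral, the region $\xi\notin U$ contributes $O(h^p)$ for every $p$. By (5.2), (5.3) and dominated convergence,
$$\limsup_{h\to0}h^{-2\alpha}\|\Pi_hGu\|\le C\mu(x)a(x)\le C'a(x)^3 .$$
The constants do not depend on $t$. Thus $\liminf\|P_h^\Omega\|\ge c/a(x)$, and we let $t\to0$. $\square$

Proposition 5.2 is our only statement about bounded domains; the convergence results above concern $\mathbf R^n$.

We finish with the operator used in [6, Remark 3.1] to separate order and potential, taken bounded near the origin. Here $n=1$, $0\le\alpha<\beta$, and
$$|\hat k(\omega)|\asymp\begin{cases}\langle\omega\rangle^{-\alpha},&\lfloor|\omega|\rfloor\text{ even},\\ \langle\omega\rangle^{-\beta},&\lfloor|\omega|\rfloor\text{ odd}.\end{cases} \tag{5.4}$$
This symbol is not of the form (4.1). Its instability grows with the number of vanishing moments.

**Proposition 5.3.** *Assume (5.4), and put $\kappa=N(\beta-\alpha)/(N+\beta)$. Then, for small $h$ and $0\le\nu\le N$,*
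$$\|P_h\|\asymp h^{-\kappa},\qquad E_{h,\nu}(\varepsilon)\asymp h^{\nu-\kappa}+\varepsilon h^{-\alpha-\kappa}.$$
*For $\kappa<\nu<N$ the best choice of $h$ gives the order $(\nu-\kappa)/(\nu+\alpha)<\nu/(\nu+\beta)$.*

*Proof.* By symmetry it suffices to consider $0<x\le1/2$ with $x/h\notin\mathbf Z$. Call $y$ even or odd according to the parity of $\lfloor|y|/h\rfloor$. Since $1/h$ is even, $x+1$ has the parity of $x$, and $x-1$ has the opposite parity. Moreover,
$$a(x)\asymp1,\qquad a(x\pm1)\asymp x^N,\qquad\sum_{l\ne0}a(x+l)^2\le Cx^{2N}.$$
Consequently $m_h(x)\ge c\,b(x)$, and $m_h(x)\asymp b(x)$ for odd $x$, where
$$b(x)=\langle x/h\rangle^{-2\beta}+h^{2\alpha}x^{2N}.$$
The square root in (3.1) is at most $C(m_h(x)+h^{2\alpha}x^N)$. For odd $x$ it is at least $c_\nu h^{2\alpha}x^N$.

The first term of $b$ decreases and the second increases. At $x_*=h^{\kappa/N}$, where $x_*/h\to\infty$, both are comparable to $h^{2\alpha+2\kappa}$. Hence $b(x)\ge ch^{2\alpha+2\kappa}$ everywhere. Taking the geometric mean with $b(x)\ge h^{2\alpha}x^{2N}$ gives $b(x)\ge ch^{2\alpha+\kappa}x^N$.

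Both lower bounds are attained up to constants at the odd points of $[x_*,x_*+2h]$, which form a set of positive measure. Thus $\|T_h\|\asymp h^{-\alpha-\kappa}$ and $\Lambda_{h,\nu}\asymp h^{-\kappa}$, and Lemma 3.1 gives the two estimates. The error terms balance at $h^{\nu+\alpha}\asymp\varepsilon$. Finally, the inequality between the two orders is equivalent to $\nu<N$. $\square$
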